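# The Solution Selected by the Damped Gauss-Newton Method Is PSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A generalized linear complementarity problem (GLCP) over an affine subspace may have a continuum of solutions. We show that predicting which one the damped Gauss-Newton (DGN) algorithm selects is PSPACE-hard, in two classes where some solution can be found in polynomial time. The first class has the row P-property. There the result holds for every damping rule, provided the steps satisfy the Armijo test with step sizes at most one and converge to a solution. The second class consists of systems of linear inequalities. There the damping equals the merit function, and the algorithm stops at a prescribed residual tolerance. The second construction also shows that approximating the limit of cyclic or simultaneous projections onto half-spaces is PSPACE-complete, as is approximating the limit of gradient descent on the convex function $\frac12\|(Aw-g)_+\|^2$ with step $\|A\|_F^{-2}$. The starting point is part of the input, the data are written in binary, and the algorithms run in exact arithmetic.**

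*Keywords*- GLCP; DGN algorithm; row P-property; linear inequalities; gradient descent; PSPACE

## I. INTRODUCTION

Given $M,N\in R^{m\times n}$ and an affine subspace $\mathrm K=\{Qz+q\mid z\in R^l\}$ of $R^m$, the GLCP asks for $x,y\in R^n$ with

$$Mx-Ny\in \mathrm K,\quad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1}$$

It is an instance of the extended linear complementarity problem of Mangasarian and Pang ([2]). Li and Zhou ([1]) apply the DGN algorithm to its Fischer reformulation. They show that the row P-property, with a rank condition, makes every accumulation point a solution.

When $m<n+l$ the reformulation has more unknowns than equations, so the algorithm also chooses among solutions. For consistent linear equations the choice is the solution nearest to the starting point. For nonlinear equations the local theory ([3]) gives rates of convergence but does not identify the limit. We prove three results on this choice.

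1. Approximating the limit of DGN is PSPACE-hard under the hypotheses of [1], already for triangular $M$, $N=I$ and $l=2$. Any other damping rule with Armijo step sizes at most one is covered, whenever its limit is a solution (Theorem 6.1).
2. Approximating the output of DGN at a prescribed residual tolerance is PSPACE-hard even when (1) is a system of linear inequalities (Theorem 5.2).
3. For consistent linear inequalities, approximating the limit of cyclic projections, simultaneous projections, or gradient descent on the squared violation with step $\|A\|_F^{-2}$ is PSPACE-complete (Theorem 5.1).

The instances are exponentially ill conditioned. The results concern the selected solution, and they do not settle the complexity of finding an arbitrary solution under the row P-property.

Results of this type are known for homotopy methods and the Lemke-Howson algorithm ([4]) and for simplex pivoting rules ([5], [6]). Section VI adapts the path-following idea of [4] and the treatment of circuit derivatives in [7]. The work closest to Section V is that of Chatziafratis, Roughgarden and Wang ([8]), who encode PSPACE computations in the iterates of online gradient descent with a nonsmooth loss.

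The iterations in Theorem 5.1 converge and are nonexpansive, so they cannot amplify a stored bit after it has been disturbed. We therefore store only a vector of $R^6$ and move it almost isometrically. Three known ideas enter: Barrington's permutation words ([9], [10]), the dragging of a vector by slowly turning projections ([11]), and repeated folding ([12], [13]).

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|A\|_F$ the Frobenius norm, $e_i$ a unit vector and $t_\pm=\max(\pm t,0)$. The letter $\Lambda$ denotes a positive number, possibly different at each occurrence, that is computable in polynomial time and so has polynomially many bits. Parameters are always chosen after the numbers $\Lambda$ with which they are compared.

## II. REFORMULATION OF GLCP AND THE ALGORITHMS

Let $\phi(a,b)=\sqrt{a^2+b^2}-a-b$, and let $\Phi(x,y)$ have entries $\phi_i=\phi(x_i,y_i)$. For $\omega=(x,y,z)$ put

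$$\Psi(\omega)=\begin{pmatrix}Mx-Ny-Qz-q\\ \Phi(x,y)\end{pmatrix},\qquad f=\tfrac12\|\Psi\|^2 .$$

The zeros of $\Psi$ give exactly the solutions of (1). The following facts are standard ([14], [15]). The function $f$ is continuously differentiable, and $\nabla f=V^T\Psi$ for every $V$ in Clarke's generalized Jacobian $\partial\Psi$. Each such $V$ has the form

$$V=\begin{pmatrix}M&-N&-Q\\ D_a&D_b&0\end{pmatrix},$$

where $D_a,D_b$ are diagonal with entries $a_i,b_i$. The point $(a_i+1,b_i+1)$ lies in the unit disk, and equals $(x_i,y_i)/\|(x_i,y_i)\|$ if $(x_i,y_i)\ne0$. Moreover

$$a_i,b_i\in[-2,0],\quad a_i+b_i\le-\tfrac12,\quad a_ix_i+b_iy_i=\phi_i,\quad |\min(x_i,y_i)|\le2|\phi_i|. \tag{2}$$

Fix $\delta\in(0,1)$. A *damped sequence* is any sequence with

$$\omega^{k+1}=\omega^k-\alpha_kp^k,\qquad p^k=(V^k)^T\big(V^k(V^k)^T+\lambda_kI\big)^{-1}\Psi(\omega^k),$$

$$f(\omega^k)-f(\omega^{k+1})\ge\delta\alpha_k\nabla f(\omega^k)^Tp^k. \tag{3}$$

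Here $V^k\in\partial\Psi(\omega^k)$, $\alpha_k\in(0,1]$, and $\lambda_k\ge0$ is such that the inverse exists. For $\lambda_k>0$ we also have $p^k=((V^k)^TV^k+\lambda_kI)^{-1}\nabla f(\omega^k)$.

The *DGN algorithm* of [1] takes $\lambda_k=f(\omega^k)$ and the largest $\alpha_k\in\{1,\frac12,\dots\}$ satisfying (3). It stops if $\nabla f(\omega^k)=0$. We write $\psi_k=\|\Psi(\omega^k)\|$ and $d^k=\omega^{k+1}-\omega^k$.

Next, consider a consistent system $Aw\le g$ with nonzero rows $A_i$, and let $\Pi_i$ be the projection onto its $i$-th half-space. A *relaxation sequence* (cf. [16]) satisfies

$$w^{k+1}=w^k+\sum_i\mu_i^k(\Pi_iw^k-w^k),\qquad \mu_i^k\ge0,\quad\sum_i\mu_i^k\le1 .$$

We call it *$W$-regular* if, in any $W$ consecutive steps, each row receives a weight of at least $1/W$ at least once. There are three basic cases.

- *Cyclic projections* give weight one to each row in turn.
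- *Simultaneous projections* use equal weights with sum one.
- *Gradient descent* on $\frac12\|(Aw-g)_+\|^2$ with step $\|A\|_F^{-2}$ uses $\mu_i^k=\|A_i\|^2/\|A\|_F^2$.

## III. SOME DEFINITIONS AND BASIC RESULTS

**Definition 3.1** A *word* is a sequence $\pi_1,\dots,\pi_T$ of permutations of $\{1,\dots,5\}$, each the identity or an adjacent transposition. Here $T$ is a power of two, and the word is given by a Boolean circuit computing $k\mapsto\pi_k$. Put $\pi=\pi_T\circ\dots\circ\pi_1$. The *value* $\chi$ of the word is $1$ if $\pi(1)=1$, and $0$ otherwise.

**Lemma 3.1** ([9], [10]) Computing the value of a word is PSPACE-hard.

Indeed, these papers turn a PSPACE computation into an exponentially long product in $S_5$ with polynomial-time computable factors. The product is the identity or a 5-cycle according to the answer. Each factor can be split into 16 factors of the permitted kind.

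We say that a quantity is *PSPACE-hard to approximate* if $\chi$ can be read off, after a polynomial-time reduction, from any approximation of it with error at most $1/4$. We say *PSPACE-complete* if such an approximation can also be computed in polynomial space.

**Lemma 3.2** (Hoffman's bound, see [17]) For a rational matrix $A$ there is a $\Lambda$ such that $\operatorname{dist}(w,\{w'\mid Aw'\le g\})\le\Lambda\|(Aw-g)_+\|$ for all $w$ and all $g$ for which the set is nonempty.

**Lemma 3.3** ([18]) Let $P$ be a polytope, $w^0\in P$ and $c$ a vector. There is a unique Lipschitz curve $\zeta:[0,\infty)\to P$ with $\zeta(0)=w^0$ such that, for almost all $t$, $\dot\zeta(t)$ is the projection of $-c$ onto the tangent cone of $P$ at $\zeta(t)$.

We call $\zeta$ the *descent path*. The vector $\xi=-c-\dot\zeta$ is an outer normal of $P$ at $\zeta$ and is orthogonal to $\dot\zeta$. Hence $\|\dot\zeta\|,\|\xi\|\le\|c\|$, the function $c^T\zeta$ is nonincreasing, and

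$$\dot\zeta^T(\zeta-\bar w)\le c^T(\bar w-\zeta)\qquad(\bar w\in P). \tag{4}$$

Let $c_*=\min_Pc^Tw$. Integrating (4) with an optimal $\bar w$ gives

$$c^T\zeta(t)-c_*\le(\operatorname{diam}P)^2/(2t). \tag{5}$$

**Lemma 3.4** Every step of a damped sequence has the following properties, where $\sigma>0$.

(a) $\|\Psi(\omega^k)+V^kd^k\|\le\psi_k$.

(b) If $\|(V^k)^Tu\|\ge\sigma\|u\|$ for all $u$, then $\|d^k\|\le(\psi_k-\psi_{k+1})/(\delta\sigma)$.

(c) If $\lambda_k>0$ and $\|\nabla f(\omega^k)\|\ge\sigma\psi_k$, then

$$\|d^k\|\le\Big(1+\frac{\|V^k\|}{\sqrt{\lambda_k}}\Big)\frac{\psi_k-\psi_{k+1}}{\delta\sigma},\qquad \|d^k\|\le\frac{\psi_k}{2\sqrt{\lambda_k}}.$$

*Proof:* Drop the index $k$ and assume $\psi>0$. Let $s_i^2$ be the eigenvalues of $VV^T$, and let $\Psi_i$ be the coordinates of $\Psi$ in an orthonormal eigenbasis. The coordinates of $\Psi+Vd$ are $(1-\alpha s_i^2/(s_i^2+\lambda))\Psi_i$, which gives (a). Further,

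$$D:=\nabla f^Tp=\sum_i\frac{s_i^2\Psi_i^2}{s_i^2+\lambda},\qquad\|p\|^2=\sum_i\frac{s_i^2\Psi_i^2}{(s_i^2+\lambda)^2},$$

and (3) gives $\delta\alpha D\le\psi_k(\psi_k-\psi_{k+1})$.

For (b), multiply $\|p\|^2\le D/(\sigma^2+\lambda)$ by $\sigma^2\psi^2\le(\sigma^2+\lambda)D$. For the first bound in (c), multiply $\|p\|^2\le D/\lambda$ by $\sigma^2\psi^2\le\|\nabla f\|^2\le(\|V\|^2+\lambda)D$. The second follows from $(s_i^2+\lambda)^2\ge4\lambda s_i^2$. ∎

**Lemma 3.5** If the DGN iterates converge, their limit is a stationary point of $f$.

*Proof:* Otherwise $f$ is positive at the limit, so $\lambda_k$ tends to a positive number. Then $p^k$ is bounded and $\nabla f(\omega^k)^Tp^k$ is bounded away from zero. By continuity of $\nabla f$, for large $k$ test (3) is passed by all step sizes below a fixed positive number. So $f$ decreases by a fixed amount infinitely often, which is impossible. ∎

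## IV. THE DESCENT PATH ON A POLYTOPE

In this section we make a descent path evaluate a given word. Put $J=4096\,T$ and $E=4TJ=2^r$.

**Lemma 4.1** There are hyperplanes $H_1,H_3,\dots,H_{E-1}$ through the origin of $R^6$, with polynomial-time computable integer normals and orthogonal projectors $P_k$, such that:

(a) consecutive members of $H_{-1}:=e_6^\perp,H_1,H_3,\dots$ make an angle of at most $3/J$;

(b) $\|P_{E-1}\cdots P_3P_1e_1-e_{\pi(1)}\|\le5T/J$.

*Proof:* Each letter contributes $2J$ hyperplanes. For the identity, all of them are $e_6^\perp$. For the transposition $(i\ i+1)$, put $o=e_i-e_{i+1}$ and take the normals

$$(J-|j|)\,o+j\,e_6,\qquad j=-J+1,\dots,J.$$

The value $j=-J$ describes the preceding hyperplane $e_6^\perp$. These vectors lie on a polygonal line at distance at least $J\sqrt{2/3}$ from the origin, and consecutive ones differ by a vector of length $\sqrt3$. So they make a half turn in the plane spanned by $o,e_6$, through angles $\theta_j\le3/J$. This proves (a).

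The product of these $2J$ projections fixes the orthogonal complement of the plane. It sends $o$ to $-\kappa o$, where

$$1\ge\kappa=\prod_j\cos\theta_j\ge1-\tfrac12\sum_j\theta_j^2\ge1-5/J.$$

It therefore maps $e_6^\perp$ into itself, and differs there from the transposition by at most $5/J$ in norm. All these maps have norm at most one, so the errors add. ∎

Let $\Theta:R\to R$ equal $k^2$ at each integer $k$ and be affine between consecutive integers.

**Lemma 4.2** One can construct in polynomial time linear inequalities defining a polytope $P_0$ of points $(u,v,\tau)$, with $u\in[-2,2]^6$ and $\tau\in[0,E]$, and an affine function $\ell$ with $\ell\ge\Theta(\tau)$ on $P_0$, such that the following holds. Put

$$O(\tau)=\{(u,v)\mid(u,v,\tau)\in P_0,\ \ell(u,v,\tau)=\Theta(\tau)\}.$$

For an integer $k\in[0,E]$, the vectors $u$ occurring in $O(k)$ form the set $[-2,2]^6$ if $k$ is even, and the set $[-2,2]^6\cap H_k$ if $k$ is odd. A point of $O(0)$ with $u=e_1$ is computable in polynomial time.

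*Proof:* The vector $v$ collects the auxiliary variables introduced below.

*Folding.* Put $s_0=\tau$ and $d_j=s_{j-1}-2^{r-j}$, and impose

$$|d_j|\le s_j\le2^{r-j}\qquad(j=1,\dots,r).$$

Let $\ell=s_r+\sum_j(2^{r-j+1}s_{j-1}-4^{r-j})$. We have $\Theta(s-h)=\Theta(s)-2hs+h^2$ for integer $h$, and $\Theta(s)=s$ on $[0,1]$. Hence

$$\ell=\Theta(\tau)+\sum_{j=1}^r\big(\Theta(s_j)-\Theta(d_j)\big).$$

Since $\Theta$ is even and strictly increasing on $[0,\infty)$, we get $\ell\ge\Theta(\tau)$, with equality exactly when $s_j=|d_j|$ for all $j$. These values satisfy the constraints. For them, an even integer $\tau$ gives $s_r=1$. An odd integer $\tau$ gives odd integers $d_1,\dots,d_{r-1}$, together with $s_{r-1}=1$ and $s_r=0$.

*Reading $\tau$.* For $j<r$ add $\beta_j\in[0,1]$ with

$$\beta_j\le s_j+d_j+s_r,\qquad1-\beta_j\le s_j-d_j+s_r.$$

On $O(k)$ with $k$ even, these two constraints are vacuous. With $k$ odd, they say that $\beta_j=1$ if $d_j>0$ and $\beta_j=0$ if $d_j<0$. The bits then determine $k$, through $s_{j-1}=2^{r-j}+(2\beta_j-1)s_j$.

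*Computing the normal.* Take a NAND circuit that maps $\beta$ to the binary digits of the positive and negative parts of the normal of $H_k$. For a gate with inputs $o',o''$, add $o\in[0,1]$ with

$$o\ge1-o',\qquad o\ge1-o'',\qquad o\le2-o'-o''.$$

On Boolean inputs these constraints admit exactly the correct output.

For an output digit $o$ of the $i$-th entry of the normal, add a variable $\hat o$ with $|\hat o|\le2o$ and $|\hat o-u_i|\le2(1-o)$. For Boolean $o$ this says $\hat o=ou_i$. So a fixed linear combination $S$ of the variables $\hat o$ is the inner product of the computed normal with $u$.

Finally, impose $|S|\le\Lambda s_r$, where $\Lambda$ bounds $|S|$ for all $|\hat o|\le2$. On $O(k)$ this says $u\in H_k$ if $k$ is odd. If $k$ is even it is vacuous, and $\beta=0$ gives a point of $O(k)$ for each $u$. ∎

**Theorem 4.1** From a word one can construct in polynomial time a polytope $P=\{w\mid Aw\le g\}$, a point $w^0\in P$, a vector $c$ and the number $c_*$, such that the descent path satisfies

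$$|\zeta_1(t)-\chi|\le\tfrac1{100}\quad\text{whenever}\quad c^T\zeta(t)\le c_*+2.$$

*Proof:* Let $P$ be the image of $P_0$ under $w=(u,\gamma v,\Gamma\tau)$, where $\gamma\le1\le\Gamma$. Let $c^Tw$ equal $\ell-3E\tau$ up to an additive constant. Start at $\tau=0$, from the point of $O(0)$ with $u=e_1$. Let $R_0\ge1$ bound the diameter of $P_0$, and take $\gamma=1/(6R_0J^2)$.

*Step 1: the path stays in $O(\tau)$.* By convexity each $O(\tau)$ is nonempty. It is described by a fixed matrix and a right-hand side that is Lipschitz in $\tau$. Lemma 3.2 therefore gives

$$\operatorname{dist}((u,v),O(\tau))\le\Lambda(\ell-\Theta(\tau))\quad\text{on }P_0,$$

and shows that $O(\tau)$ is $\Lambda$-Lipschitz in the Hausdorff metric. Both bounds persist in the coordinates $(u,\gamma v)$, and $\Lambda$ does not depend on $\Gamma$.

Let $D(t)$ be this distance along the path, in those coordinates. Apply (4) to the point $\bar w$ that has the current value of $\tau$ and realizes the distance. Almost everywhere on $\{D>0\}$ we get

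$$\dot D\le-1/\Lambda+\Lambda|\dot\tau|.$$

Since $|\dot\tau|\le\|c\|/\Gamma\le\Lambda/(\gamma\Gamma)$, a large $\Gamma$ makes the right side negative. As $D(0)=0$, we have $D\equiv0$.

Thus $c^T\zeta$ equals $\Theta(\tau)-3E\tau$ up to a constant, and this function of $\tau$ has slope at most $-E$. So $c_*$ is attained at $\tau=E$, and $\tau(t)$ is nondecreasing. By (5), $\tau(t)\to E$. Also, $c^T\zeta\le c_*+2$ implies $\tau\ge E-1$.

*Step 2: a distance inequality.* Let $k$ be odd and $\bar u\in[-2,2]^6\cap H_k$. By Lemma 4.2 and convexity, there is a function $\bar v(\tau)$, affine on $[k-1,k]$ and on $[k,k+1]$, with $(\bar u,\bar v(\tau))\in O(\tau)$.

Apply (4) with $\bar w=(\bar u,\gamma\bar v(\tau(t)),\Gamma\tau(t))$. Its right side vanishes by Step 1. Hence

$$\frac d{dt}\Big(\|u-\bar u\|^2+\gamma^2\|v-\bar v\|^2\Big)\le2\gamma^2R_0\Big\|\frac d{dt}\bar v(\tau(t))\Big\|.$$

The curve $\bar v$ has length at most $2R_0$. So for times $t'\le t''$ with $\tau(t'),\tau(t'')\in[k-1,k+1]$,

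$$\|u(t'')-\bar u\|^2\le\|u(t')-\bar u\|^2+\epsilon^2,\qquad\epsilon:=\sqrt5\,\gamma R_0\le\frac1{2J^2}. \tag{6}$$

Taking $\bar u=0$ in each of the $2TJ$ intervals gives $\|u\|\le1.01$ at all times.

*Step 3: the path performs the projections.* For odd $k$, let $u^k\in H_k$ be the value of $u$ when $\tau$ first equals $k$, and put $u^{-1}=e_1$. Let $u'$ be the value when $\tau$ first equals $k-1$. Then $\|u'-u^{k-2}\|\le\epsilon$, by (6) on the preceding interval with $\bar u=u^{k-2}$ (for $k=1$ the two points coincide). So $u''=P_ku'$ satisfies $\|u'-u''\|\le4/J$ by Lemma 4.1(a).

If $u^k\ne u''$, use (6) with

$$\bar u=u''-\frac{u^k-u''}{2\|u^k-u''\|}\in[-2,2]^6\cap H_k.$$

This gives $(\|u^k-u''\|+\frac12)^2\le\|u'-u''\|^2+\frac14+\epsilon^2$. In all cases, therefore,

$$\|u^k-P_ku^{k-2}\|\le16/J^2+\epsilon^2+\epsilon\le17/J^2.$$

Add these errors and use Lemma 4.1(b) and (6). Whenever $\tau\ge E-1$,

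$$\|u-e_{\pi(1)}\|\le34T/J+5T/J+\epsilon<1/100.$$

The first coordinate of $e_{\pi(1)}$ is $\chi$. ∎

The next theorem transfers this conclusion to discrete methods. Put $c_0=c_*+1$, and let $R\ge1$ bound the diameter of $P$.

**Theorem 4.2** There is a polynomial-time computable $\eta\in(0,1)$ with the following property. Let $w^0,w^1,\dots$ be a finite or infinite sequence that starts at the point of Theorem 4.1 and stays within distance $\eta$ of $P$. Suppose that each step satisfies

$$\|w^{k+1}+h_kc-\bar w\|^2\le\|w^k-\bar w\|^2+\vartheta_k+\eta h_k\qquad(\bar w\in P), \tag{7}$$

where $\vartheta_k\ge0$, $\sum_k\vartheta_k\le\eta$, $0\le h_k\le\eta$, and $h_k=0$ whenever $c^Tw^k\le c_0$. Then $|w_1^k-\chi|\le1/50$ for every term with $c^Tw^k\le c_0+\frac12$.

*Proof:* Take a rational $C\ge1+\|c\|$, and put $t_*=2R^2$ and $\eta=10^{-5}C^{-4}(t_*+1)^{-1}$. Let

$$t_k=\sum_{j<k}h_j,\qquad\Delta^k=w^k-\zeta(t_k),\qquad\hat w=w^{k+1}+h_kc.$$

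Then

$$\Delta^{k+1}=\hat w-\zeta(t_k)+\int_{t_k}^{t_{k+1}}\xi(t)\,dt.$$

We have $\operatorname{dist}(\hat w,P)\le2C\eta$, and $\|\zeta(t)-\zeta(t_k)\|\le C\eta$ on this interval. Since $\xi(t)$ is an outer normal at $\zeta(t)$, it follows that $\xi(t)^T(\hat w-\zeta(t_k))\le3C^2\eta$. With (7) this yields

$$\|\Delta^{k+1}\|^2\le\|\Delta^k\|^2+\vartheta_k+8C^2\eta h_k.$$

Thus $\|\Delta^k\|\le1/(100C)$ as long as $t_k\le t_*+1$.

If $t_*\le t_k\le t_*+1$, then (5) gives $c^Tw^k\le c_*+\frac14+\frac1{100}<c_0$, so $h_k=0$. Hence $t_k\le t_*+1$ always. Finally, $c^Tw^k\le c_0+\frac12$ implies $c^T\zeta(t_k)\le c_*+2$, and Theorem 4.1 applies. ∎

## V. LIMITS FOR LINEAR INEQUALITIES

We keep the data $A,g,P,c,c_0,w^0,\eta,R$ of Section IV.

**Theorem 5.1** Given a word and an integer $W$ in binary, one can construct in polynomial time a consistent system of linear inequalities and a starting point with the following property: every $W$-regular relaxation sequence converges to a point whose first coordinate is within $1/50$ of $\chi$.

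For each of the three basic methods of Section II, the first coordinate of the limit, on consistent rational systems with a given starting point, is PSPACE-complete to approximate.

*Proof:* Add one variable $s$. For small $\varepsilon>0$ with $\varepsilon\|c\|\le1$, consider

$$Aw\le g,\qquad s\le0,\qquad\varepsilon(c^Tw-c_0)\le s, \tag{8}$$

and start at $(w^0,0)$. Below, $\Lambda$ may depend on $W$ but not on $\varepsilon$.

If $w^*$ minimizes $c^Tw$ on $P$, then $(w^*,0)$ solves (8). The distance of the iterates from any solution is nonincreasing, so $\|w^k-w^*\|\le R$. Each projection preserves $s\ge0$, and the projection for the last row moves $w$ along $-c$. Therefore

$$w^{k+1}=\hat w^k-h_kc,\qquad\hat w^k=w^k+\sum_i\mu_i^k(\Pi_iw^k-w^k),$$

where the sum is over the rows of $A$, and

$$0\le h_k\le\varepsilon\big(\varepsilon(c^Tw^k-c_0)-s^k\big)_+\le\Lambda\varepsilon^2.$$

In particular, $h_k=0$ if $c^Tw^k\le c_0$.

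Put $S_k=\sum_i\mu_i^k\|\Pi_iw^k-w^k\|^2$. The projection inequality and convexity give

$$\|\hat w^k-\bar w\|^2\le\|w^k-\bar w\|^2-S_k\quad(\bar w\in P),\qquad\|\hat w^k-w^k\|^2\le S_k.$$

So (7) holds with $\vartheta_k=0$. It remains to bound $D_k=\operatorname{dist}(w^k,P)$.

Let $S=S_k+\dots+S_{k+W-1}$. The first inequality above gives

$$D_{k+W}^2\le D_k^2-S+\Lambda\varepsilon^2.$$

Each row $i$ has weight at least $1/W$ at some step $j$ of this window. Hence

$$\|\Pi_iw^k-w^k\|\le\sqrt{WS_j}+\|w^j-w^k\|\le2\sqrt{WS}+\Lambda\varepsilon^2.$$

By Lemma 3.2, $D_k^2\le\Lambda S+\Lambda\varepsilon^2$. Combining the two bounds,

$$D_{k+W}^2\le(1-1/\Lambda)D_k^2+\Lambda\varepsilon^2. \tag{9}$$

Also $D_k\le\Lambda\varepsilon^2$ for $k<W$. So $D_k^2\le\Lambda\varepsilon^2$ for all $k$, and a small $\varepsilon$ gives $D_k\le\eta$.

The derivation of (9) applies to all the rows of any consistent system, and then there is no term in $\varepsilon$. So the distance from the solution set decreases geometrically. Distances from individual solutions do not increase, so the sequence converges to a solution, and each iterate is within twice its distance from the solution set of that limit. For (8) the limit satisfies $c^Tw\le c_0$, and Theorem 4.2 gives the first assertion.

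The number of rows of (8) does not depend on $\varepsilon$. Only the norm of the last row does, and it lies in $[1,\sqrt2]$. So for each basic method a valid $W$ can be fixed before $\varepsilon$, which proves hardness.

For membership, the geometric rate shows that exponentially many steps suffice. Each step is nonexpansive, so rounding errors only add. Polynomially many bits per coordinate are therefore enough. ∎

We now return to the GLCP. A system $\bar Az\le\bar g$ is the instance of (1) with equations $x=0$ and $y+\bar Az=\bar g$. We call it a *GLCP of inequality type*. The zeros of its function $\Psi$ form a convex polyhedron.

**Theorem 5.2** Fix $\delta\in(0,1)$ and $\mathrm{tol}\in(0,1]$. From a word one can construct in polynomial time a solvable GLCP of inequality type and a starting point from which DGN reaches $\|\Psi\|\le\mathrm{tol}$. The coordinate $z_1$ of the first such iterate is PSPACE-hard to approximate, for every choice of the matrices $V^k$.

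*Proof:* Let $\bar Aw\le\bar g$ consist of $Aw\le g$ and the last row $\varepsilon c^Tw\le\varepsilon c_0$. Take the equations

$$x=0,\qquad y+\gamma\bar Az=\Gamma\bar g.$$

We choose $\varepsilon$ small, then $\gamma$ small, then $\Gamma$ large.

Since $\phi$ is positively homogeneous, we may divide all variables by $\Gamma$. The right-hand side becomes $\bar g$, the damping becomes $\lambda_k=\Gamma^2\psi_k^2/2$, and the stopping test becomes $\Gamma\psi_k\le\mathrm{tol}$. In these variables put

$$w=\gamma z,\qquad\rho=y+\bar Aw-\bar g,\qquad v=(\bar Aw-\bar g)_+=(\rho-y)_+.$$

Then $\Psi=(x,\rho,\Phi)$, and

$$\nabla_xf=x+D_a\Phi,\qquad\nabla_yf=\rho+D_b\Phi,\qquad\nabla_zf=\gamma\bar A^T\rho.$$

Start with $x=0$, $w=w^0$ and $y=(\bar g-\bar Aw^0)_+$, so that $\psi_0\le\Lambda\varepsilon$. Since $(y_i)_-\le|\phi_i|$, we have $\|v\|\le2\|\Psi\|$. By Lemma 3.2 and the decrease of $f$, we can fix $\varepsilon\le1$ so that $\psi_0\le\frac12$ and every $w^k$ is within $\eta$ of $P$.

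From now on, $\Lambda$ is independent of $\gamma$ and $\Gamma$. We assume $\gamma\le1$ and $\gamma\|\bar A\|\le1$, so that $\|V\|\le3$.

*Step 1: the residual resembles the violation.* Fix a row $i$ and put $o=|\partial f/\partial x_i|+|\partial f/\partial y_i|$. If $x_i<0$ or $y_i\ge0$, then $x_i$ and $a_i\phi_i$ do not have opposite signs, so $|x_i|\le o$.

If $y_i\ge0$, this gives $|\phi_i|\le2o$, then $|\rho_i|\le5o$ and $v_i\le5o$.

If $y_i<0$, then

$$|y_i|\le\phi_i\le2|y_i|+2o,\qquad1\le|b_i|\le2,\qquad|x_i|\le o+2\phi_i.$$

So for some $\kappa\in[1,4]$, the number $\rho_i$ is within $5o$ of $\kappa|y_i|$, and $v_i$ is within $5o$ of $(1+\kappa)|y_i|$.

In both cases there is $u_i\in[v_i/2,v_i]$ with $|\rho_i-u_i|\le9o$. Altogether,

$$\|\rho-u\|\le13\|\nabla f\|,\qquad\|\Psi\|\le\Lambda(\|v\|+\|\nabla f\|). \tag{10}$$

Let $\bar w$ be the solution of $\bar Aw\le\bar g$ nearest to $w$. Then $u^T\bar A(w-\bar w)\ge\frac12\|v\|^2$, and $\|w-\bar w\|\le\Lambda\|v\|$ by Lemma 3.2. Hence $\|v\|\le\Lambda\|\bar A^Tu\|$. With (10) we obtain, at every point,

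$$\|\nabla f\|\ge\sigma\|\Psi\|,\qquad\sigma=\gamma/\Lambda. \tag{11}$$

*Step 2: the steps with $\lambda_k\ge9/\gamma$.* These form an initial segment. By Lemma 3.4(c) and (11), they satisfy $\|d^k\|\le1$ and $\sum\|d^k\|\le\Lambda/\gamma$. The segment is finite: otherwise the iterates would converge, and $\psi_k\to0$ by Lemma 3.5 and (11). Let $k_1$ be the first index after the segment.

Put $s_k=\alpha_k/\lambda_k\le1$. The equation defining the step gives

$$\|d^k+s_k\nabla f(\omega^k)\|=\|(V^k)^TV^kd^k\|/\lambda_k\le\gamma\|d^k\|.$$

In particular, $s_k\|\nabla f(\omega^k)\|\le2\|d^k\|$. Split the vector $u$ of Step 1 at $\omega^k$ as $(u',u'')$, where $u''$ belongs to the last row. By (10),

$$w^{k+1}=w^k-h_kc-s_k\gamma^2A^Tu'+\epsilon^k,\qquad h_k=s_k\gamma^2\varepsilon u'',\qquad\|\epsilon^k\|\le\Lambda\gamma^2\|d^k\|.$$

Here $0\le h_k\le\gamma^2$, and $h_k=0$ if $c^Tw^k\le c_0$.

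The vector $u'\ge0$ is supported on violated rows, so $u'^TA(w^k-\bar w)\ge0$ for all $\bar w\in P$. Therefore

$$\|w^{k+1}+h_kc-\bar w\|^2-\|w^k-\bar w\|^2\le2(R+1)\|\epsilon^k\|+2\gamma^2\|d^k\|^2+2\|c\|^2h_k^2.$$

The first two terms sum over $k<k_1$ to at most $\Lambda\gamma$. We can thus fix $\gamma$ so that $w^0,\dots,w^{k_1}$ satisfy the hypotheses of Theorem 4.2, whatever $\Gamma$ is.

Put $L=\sqrt{18/\gamma}$, so that $\psi_{k_1}\le L/\Gamma$. Since $\varepsilon(c^Tw^{k_1}-c_0)\le2\psi_{k_1}$, a large $\Gamma$ gives $c^Tw^{k_1}\le c_0+\frac12$. Hence $|w_1^{k_1}-\chi|\le1/50$.

*Step 3: the remaining steps.* Consider the indices $k\ge k_1$ with $\Gamma\psi_k>\mathrm{tol}$. Over them,

$$\sum_k\frac{\psi_k-\psi_{k+1}}{\psi_k}\le1+\ln\frac L{\mathrm{tol}}.$$

Also $\|V^k\|/\sqrt{\lambda_k}\le5/(\Gamma\psi_k)$. By Lemma 3.4(c), these steps have total length at most

$$\frac{L+5+5\ln(L/\mathrm{tol})}{\Gamma\delta\sigma},$$

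which is below $1/100$ for large $\Gamma$. As in Step 2, there are only finitely many of them.

In the original variables, the output therefore satisfies $|\gamma z_1/\Gamma-\chi|\le3/100$. Since $\Gamma/\gamma\ge1$, the theorem follows. ∎

## VI. LIMITS UNDER THE ROW P-PROPERTY

Theorem 5.2 uses the particular damping of [1]. Under the row P-property we can treat all damping rules, and the limit itself.

The hypotheses of [1], namely the row P-property and $\operatorname{rank}[M,N]=m$, say that every $u\ne0$ has an index $i$ with $(M^Tu)_i(N^Tu)_i>0$. They hold if $N=I$ and $M$ is lower triangular with positive diagonal: take the last $i$ with $u_i\ne0$. In this case forward substitution gives a solution of (1) for each $z$.

**Definition 6.1** A *circuit* with inputs $(\tau,z)\in R\times R^2$ is a list of gates $x_i=(t_i)_+$, where $t_i$ is a rational affine expression in $\tau,z,x_1,\dots,x_{i-1}$. A *signal* is an affine expression in the inputs and gates.

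For a vector $\theta$ with entries in $[0,1]$, the *formal derivative* $\partial_z^\theta$ of a signal is computed by the rule $\partial_z^\theta x_i=\theta_i\,\partial_z^\theta t_i$. The vector $\theta$ is *$\nu$-admissible* at an input if $\theta_i=1$ whenever $t_i>\nu$, and $\theta_i=0$ whenever $t_i<-\nu$.

Circuits compute $\max(s,t)=t+(s-t)_+$, minima and absolute values.

A word defines five curves in the plane, called *wires*. They start at the points $(i-1,1)$, $i=1,\dots,5$, and each letter takes three time units. For a transposition, the two points concerned first move vertically to heights $2$ and $0$, then exchange their first coordinates, and then return to height $1$. For the identity nothing moves. The wires are constant before time $0$ and after time $T_0=3T$.

Values given at integer times are always interpolated as follows: constant within distance $1/4$ of each integer, and affine in between. In the maximum norm, the wires are then 2-Lipschitz and at mutual distance at least one. They lie in $[0,4]^2$.

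**Lemma 6.1** One can construct in polynomial time a circuit, a pair of signals $G$ and a number $\nu>0$ with the following properties. Let $\tau\in[-1,4T_0]$, and let $\|z-Z(\tau)\|_\infty\le1/4$ for a wire $Z$.

(a) $G=z-Z(\tau)$, and $\partial_z^\theta G=I$ for every $\nu$-admissible $\theta$.

(b) Let $(\tau',z')$ be any input, with gate arguments $t_i'$. Suppose that $t_i>\nu$ implies $t_i'\ge-\nu$, and $t_i<-\nu$ implies $t_i'\le\nu$. Then $\|(\tau',z')-(\tau,z)\|_\infty\le1/100$.

*Proof:* First we show that the interpolant of any nonnegative integer sequence given by a Boolean circuit is a signal on $[-1,4T_0]$.

For $e=0,1$, the distance $D_e$ from $\tau$ to the integers of parity $e$ is a signal, obtained by repeated folding as in Lemma 4.2. Let $F_e$ be $\frac32-2D_e$ truncated to $[0,1]$. If $F_e>0$, then $\tau$ is at least $1/4$ from every integer $j$ of the other parity. Truncating $\frac12+2(\tau-j)$ to $[0,1]$ then compares $\tau$ with $j$ exactly, so binary search gives the digits of the nearest integer of parity $e$.

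Simulate the Boolean circuit on these digits by the operations $\min$ and $s\mapsto1-s$. The output digits $o_{e,i}$ always lie in $[0,1]$, and they are correct when $F_e>0$. The interpolant is $\sum_{e,i}2^i\min(F_e,o_{e,i})$.

For $e=0,1$, divide the integers into blocks of eight, each starting at a number congruent to $4e$ modulo 8. In each block, number the wires by their lexicographic order at its first time. This requires only the few letters inside the block. Interpolating the resulting positions gives signals $Z^{e,i}(\tau)\in[0,4]^2$, $i=1,\dots,5$. They are the five wires, except in the gaps between blocks.

Let $Y^e$ interpolate the sequence that is one at the first and last time of each block and zero elsewhere. Then $Y^e=1$ on the gaps, and at each $\tau$ one of $Y^0,Y^1$ vanishes. For $j=1,2$ put

$$G_j=z_j-\max_{e,i}\Big[Z_j^{e,i}-10Y^e-20\big(\|z-Z^{e,i}\|_\infty-\tfrac12\big)_+\Big].$$

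Consider the ten brackets. If $Y^e=1$, or if $Z^{e,i}$ is a wire other than $Z$, the bracket is at most $-1$. Every other bracket has $Z^{e,i}=Z$ and value at most $Z_j$, and the argument of its last gate is at most $-1/4$. One of these brackets equals $Z_j\ge0$. Thus $G=z-Z$.

Suppose $\nu\le1/10$. The maximum is formed by nine comparisons, so its formal derivative is a convex combination of those of the brackets within $9\nu$ of it. These brackets have formal $z$-derivative zero. This proves (a).

For (b), choose $r$ with $2^r\ge1000(4T_0+1)$, and put $\nu=1/(10r)$. For each of the three inputs $\iota$, add the folds

$$s_0=1000(\iota+1),\qquad s_j=|s_{j-1}-2^{r-j}|\quad(j=1,\dots,r),$$

and one more gate with argument $2-s_r$. At $(\tau,z)$ we have $s_r\in[0,1]$, so the hypothesis gives $0\le s_r'\le2+\nu$.

If the two arguments of a fold have opposite signs, one of them has absolute value at most $\nu$. Hence $|s_j-s_j'|\ge|s_{j-1}-s_{j-1}'|-2\nu$ for every $j$. It follows that $|s_0-s_0'|\le2+\nu+2r\nu\le3$. ∎

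**Theorem 6.1** Fix $\delta\in(0,1)$. From a word one can construct in polynomial time a starting point and a GLCP with $N=I$, $l=2$ and $M$ lower triangular with positive diagonal, such that:

(a) every damped sequence from this point converges;

(b) if its limit is a zero of $\Psi$, then the limit satisfies $|z_1-(\pi(1)-1)|\le1/8$;

(c) the limit of DGN is a zero of $\Psi$.

In particular, under the hypotheses of [1], the limit of DGN is PSPACE-hard to approximate.

*Proof:* Take the circuit of Lemma 6.1. Use a complementary pair $(x_0,y_0)$ with $\tau=x_0$, one pair for each gate, and two further pairs $(\hat x_j,\hat y_j)$. The equations are

$$y_0=\varepsilon(x_0-T_0),\qquad y_i=x_i-t_i,\qquad\hat y_j=\hat x_j-B-G_j/\gamma\quad(j=1,2), \tag{12}$$

where $t_i$ and $G_j$ stand for their affine expressions. They have the required form.

Let $Z$ be the wire starting at $(0,1)$. Start with $x_0=y_0=0$, $z=Z(0)$, exact gate values $x_i=(t_i)_+$ and $y_i=(t_i)_-$, and $(\hat x_j,\hat y_j)=(B,0)$. Then $\psi_0=\varepsilon T_0$, and all iterates satisfy $\|\Psi\|\le\varepsilon T_0$.

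Below, $\gamma\le1$. The numbers $\Lambda,\Lambda_1,\Lambda_2$ depend only on the circuit and $\delta$, and $\varepsilon$ is chosen last, sufficiently small.

*Step 1: points with $\|\Psi\|\le\varepsilon T_0$.* By (2), the minimum of each pair has absolute value at most $2\varepsilon T_0$. So $\tau\ge-1$. Also $\tau\le4T_0$, since otherwise both $x_0$ and $y_0$ would exceed $2\varepsilon T_0$.

Let $\bar t_i,\bar G$ be the exact values of the circuit at $(\tau,z)$. Use the identities

$$x_i=(x_i-y_i)_++\min(x_i,y_i),\qquad y_i=(x_i-y_i)_-+\min(x_i,y_i).$$

Induction over the gates gives

$$|x_i-(\bar t_i)_+|,\quad|y_i-(\bar t_i)_-|,\quad\|G-\bar G\|\ \le\ \Lambda\varepsilon. \tag{13}$$

Consequently,

$$\bar t_i>\nu\ \Rightarrow\ |a_i|\le|y_i|/x_i\le\Lambda\varepsilon,\qquad\bar t_i<-\nu\ \Rightarrow\ |b_i|\le\Lambda\varepsilon. \tag{14}$$

So the vector $\theta_i=b_i/(a_i+b_i)$ is within $\Lambda\varepsilon$ of a $\nu$-admissible vector.

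*Step 2: a singular value bound independent of $\gamma$.* Suppose in addition that $\|z-Z(\tau)\|_\infty\le1/4$ and $\hat x_j\ge1$. Formal derivatives are $\Lambda$-Lipschitz in $\theta$, so Lemma 6.1(a) gives $\|\partial_z^\theta G-I\|\le\frac12$. Also $|\hat y_j|\le2\varepsilon T_0$, so the coefficients $b$ of the last two pairs have absolute value at least $\frac12$.

We solve $Vd=\rho$ for an arbitrary unit vector $\rho$.

- The two rows of the pair $(x_0,y_0)$ determine its increments. They are at most $\Lambda/\varepsilon$, because $|a_0+\varepsilon b_0|\ge\varepsilon/2$.
- The two rows of gate $i$ determine its increments from the increment $dt_i$ of its argument. They give $dx_i=\theta_i\,dt_i$ plus a bounded term. Hence $dG=(\partial_z^\theta G)\,dz$ plus a term of norm at most $\Lambda/\varepsilon$ that does not depend on $dz$.
- Put $d\hat x_j=0$. The Fischer rows of the last two pairs then determine bounded values $d\hat y_j$. Their linear rows prescribe a bounded value of $dG$, which determines $dz$.

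Thus $\|d\|\le\Lambda_1/\varepsilon$. Equivalently, $\|V^Tu\|\ge\sigma\|u\|$ for all $u$, with $\sigma=\varepsilon/\Lambda_1$. Now set

$$\Lambda_2\ge\Lambda_1T_0/\delta,\qquad B=\Lambda_2+1,\qquad\gamma=1/(16B).$$

*Step 3: the iterates follow $Z$.* We prove by induction that

$$\|z^k-Z(\tau^k)\|_\infty\le\tfrac18,\qquad\sum_{j<k}\|d^j\|\le\frac{\psi_0-\psi_k}{\delta\sigma}\le\Lambda_2. \tag{15}$$

This holds for $k=0$. Assume it for $k$. Then $\hat x_j^k\ge B-\Lambda_2=1$, so Step 2 and Lemma 3.4(b) give the second assertion for $k+1$.

Let $a_i,b_i$ be the coefficients in $V^k$. By (2) and Lemma 3.4(a),

$$|a_ix_i^{k+1}+b_iy_i^{k+1}|\le\varepsilon T_0.$$

The length bound shows that all gate variables of $\omega^{k+1}$ are at most $\Lambda$ in absolute value. Suppose that $\bar t_i>\nu$ at $\omega^k$. Then (14) and (2) give $|y_i^{k+1}|\le\Lambda\varepsilon$, and (13) gives $\bar t_i\ge-\nu$ at $\omega^{k+1}$. The case $\bar t_i<-\nu$ is symmetric.

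By Lemma 6.1(b), the step changes each of $\tau,z_1,z_2$ by at most $1/100$. Hence $\|z^{k+1}-Z(\tau^{k+1})\|_\infty<1/4$. By Lemma 6.1(a), this difference equals $\bar G$ at $\omega^{k+1}$. There $|\hat x_j-B|\le\Lambda_2$ and $|\hat y_j|\le2\varepsilon T_0$, so (12) and (13) give

$$|\bar G_j|\le\gamma(\Lambda_2+3\varepsilon T_0)+\Lambda\varepsilon\le\tfrac18.$$

This completes the induction.

By (15) the sequence has finite length, which proves (a). At a zero of $\Psi$, the first equation of (12) and complementarity force $\tau=T_0$. Since $Z(T_0)=(\pi(1)-1,1)$, (b) follows from (15). Finally, $\|\nabla f(\omega^k)\|\ge\sigma\psi_k$ by Step 2, so Lemma 3.5 gives (c).

The limit thus has $z_1\le1/8$ if $\chi=1$, and $z_1\ge7/8$ if $\chi=0$. Lemma 3.1 finishes the proof. ∎
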